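# Relay: Solving the LASSO with an $s$-Sparse Solution in $\mathrm{poly}(s,\log)$ Ridge Solves on Any Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Active set solvers for the LASSO rest on the hope that the cost of a highly accurate solution is governed by the number $s$ of active features. Their guarantees depend on the conditioning of the design. Interior point methods avoid this dependence, but their bounds on the number of linear systems grow polynomially with the dimension. We give a randomized algorithm for arbitrary designs with $p$ features. Whenever some solution has at most $s$ nonzero entries, it reaches accuracy $\varepsilon$ with a total of $\tilde O(s^2(s+L)L)$ weighted ridge solves, where $L$ is logarithmic in $p$, $1/\varepsilon$ and the scale of the data. Each solve has one right-hand side and is accompanied by $O(p^2)$ further operations, in exact arithmetic. The same bound holds for linear programs in standard form with a bounded $s$-sparse optimal solution.

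## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ be a design matrix with columns $x_1,\dots,x_p$, let $\mathbf y\in\mathbb R^n$, and let $\lambda>0$. The LASSO problem is

$$\min_\beta\; P(\beta)=\tfrac12\|X\beta-\mathbf y\|^2+\lambda\|\beta\|_1. \tag{1}$$

All minimizers have the same residual $r^*$ and are supported on the optimal active set $\bar{\mathcal A}=\{j:|x_j^\top r^*|=\lambda\}$. A *ridge solve* for $X$ computes

$$(X^\top X+\Gamma)^{-1}v$$

for one positive diagonal matrix $\Gamma$ and one vector $v$. It is the basic step of second-order methods for (1). We ask whether the number of such steps can be made to depend on the sparsity of the solution, with only logarithmic dependence on everything else. Three families of methods bear on this question.

### 1.1 Screening and Working Set Methods

Safe screening [2] and working set methods [3, 4] restrict the computation to a few promising features. The Thunder solver of Ren, Zhao and Li [1] combines recruiting, screening, a sampled acceptance test and a two-level list of remaining features. Its aim is a high-precision cost that depends only on $|\bar{\mathcal A}|$.

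The complexity bound in [1] also contains a condition number, the number $H$ of features ever recruited, and the largest active set size. None of these is controlled by $|\bar{\mathcal A}|$. Section 4 shows that $H$ can be of order $p$ when $|\bar{\mathcal A}|=2$. Bounds on the time to identify the active set likewise depend on conditioning and margins [5].

Clarkson's reweighting method [6] needs few rounds when the solution is sparse. However, each round solves a sub-problem whose size grows with $n$ and whose solution need not be sparse.

### 1.2 Homotopy and Sketching Methods

The LASSO path can have exponentially many segments [7]. Proximal-gradient homotopy [8] and iterative sketching [9] converge linearly at a cost tied to the sparsity, under restricted eigenvalue assumptions.

### 1.3 Interior Point and Reweighted Least Squares Methods

Interior point methods need no such assumption. Up to logarithmic factors, they solve (1) with $\sqrt p\log(1/\varepsilon)$ linear systems [10, 11]. For linear programs, Lee and Sidford [12] replace $p$ by the rank. Later solvers run in about matrix multiplication time [13, 14]. The method of [14] has logarithmically many outer iterations, each solving a nonlinear fixed-point equation.

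For basis pursuit, reweighted least squares reaches relative error $\varepsilon$ in $\tilde O(p^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ solves [15]. Under the null space property it needs $O(p\log(1/\varepsilon))$ solves [16].

The result closest in spirit to ours concerns a different problem. Graur, Jiang and Sidford [17] minimize a submodular function with a $k$-sparse minimizer in $\tilde O(\mathrm{poly}(k)\log(1/\varepsilon))$ parallel rounds. Their parallel algorithm also treats one small problem for each element.

### 1.4 Our Contributions

We propose Relay, a randomized solver analyzed in exact arithmetic. Given any $X$, $\mathbf y$, $\lambda$ and $s$, it returns with high probability a vector whose objective is within $\varepsilon$ of the best $s$-sparse one. It uses

$$\tilde O\big(s^2(s+L)L\big)\ \text{ ridge solves},\qquad L=\log_2\Big(2p+\frac{\|\mathbf y\|^2}{\varepsilon}+\frac{\|X\|_F\|\mathbf y\|}{\lambda}\Big), \tag{2}$$

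and $O(p^2)$ further operations per solve, the cost of one product with the Gram matrix (Theorem 2). Thus a LASSO with a sparse solution costs at most a $\mathrm{poly}(s,L)$ factor more than ridge regression and Gram matrix products on the same design.

To our knowledge, this is the first such bound for arbitrary designs with no polynomial dependence on the dimension or the rank. When $s$ and $L$ are polylogarithmic in $p$, the number of solves drops from about $\sqrt p$ to a polylogarithm. For integer data with an $s$-sparse solution, Relay identifies $\bar{\mathcal A}$ exactly (Corollary 1). It also solves linear programs with a bounded sparse optimum (Corollary 2).

The main step is to let every feature search for a nonnegative combination of features that nearly cancels it. Separate searches would need at least $p$ solves. We show that all the searches can learn from the same $\tilde O(s^2)$ solves and can be verified together.

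Several ingredients come from earlier work:

- The feature weights follow Clarkson [6], and the rescaling follows Chubanov's method [18, 19].
- The sampled test is a spectral filter from robust statistics [20, 21, 22].
- The updates are second-order multiplicative updates [23, 24]. Their interplay with the test resembles the cut-matching game [25].
- The outer loop is iterative refinement, as in [9, 26].

## 2 Methodology

We work in exact real arithmetic, with square roots, comparisons and standard Gaussian random numbers. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathbf e_i$ is a unit coordinate vector, and inequalities between vectors are entrywise.

All our results come from one problem. Let $B$ be a matrix with columns indexed by $I=\{0,1,\dots,N\}$, where $N\ge2$, and let $1\le s\le N+1$. We call the indices *features*. Feature $0$ plays the role of the response. The promise is

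$$\exists\,u^*\in[0,1]^I:\qquad u^*_0=1,\quad \|u^*\|_0\le s,\quad \|Bu^*\|\le\gamma, \tag{3}$$

and the task is to find $u\ge0$ with $u_0=1$ and $\|Bu\|\le1$.

The constants below are not optimized. They involve an even integer $k\ge2$, fixed in Theorem 1, which controls the failure probability.

$$\theta=\frac1{60s},\qquad E=\Big\lceil\log_2\frac3\theta\Big\rceil,\qquad \alpha=(2^{19}E)^{-1/2},\qquad \gamma=\frac\alpha{16},$$

$$\kappa=\frac{200E}{\theta},\qquad \pi_{\min}=\frac{\theta}{3(N+1)},\qquad G=4+32s\Big\lceil\ln\frac{16}{\pi_{\min}}\Big\rceil,$$

$$\ell=\Big\lceil k\log_{4/3}\frac{(1+G)(1+\kappa)}{256\alpha^2}\Big\rceil,\qquad \eta=\frac{\alpha}{256\,\ell\kappa},\qquad m=\frac{8\ell G}{\eta\alpha}.$$

The idea is as follows. Least squares makes $\|Bu\|$ small but creates negative entries. To repair entry $i$, we add a nonnegative vector whose $i$-th entry is at least one and which needs only a small least squares correction. That correction creates smaller negative entries, which are relayed to the next level. The large entries of $u^*$ always have such a repair vector, namely a multiple of $u^*$. Features for which none is found are scaled down.

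### 2.1 Probing with a Ridge Solve

Each phase has positive *scales* $d\in\mathbb R^I$ and positive *weights* $\pi\in\mathbb R^I$ that sum to one. Put

$$D=\mathrm{diag}(d),\quad \Pi=\mathrm{diag}(\pi),\quad C=BD,\quad K=C^\top(\mathrm{Id}+C\Pi C^\top)^{-1}C.$$

Write $\|v\|_\pi^2=\sum_jv_j^2/\pi_j$, so that $\|v\|\le\|v\|_\pi$. The *correction* of a vector $v$ is $q(v)=\Pi Kv$. Its *probe* is $z=Kv/\sqrt{v^\top Kv}$, with $z=0$ if $Kv=0$.

**Lemma 1** *One ridge solve for $B$ computes $Kv$, and*

$$v^\top Kv=\|q(v)\|_\pi^2+\|C(v-q(v))\|^2. \tag{4}$$

*Every probe $z$ satisfies $\sum_j\pi_jz_j^2\le1$, and $|z^\top u|\le\|Cu\|$ for all $u$.*

**Proof**: Let $\psi=(\mathrm{Id}+C\Pi C^\top)^{-1}Cv$ and $q=q(v)=\Pi C^\top\psi$. Then $C(v-q)=\psi$. The right side of (4) is therefore $\psi^\top(\mathrm{Id}+C\Pi C^\top)\psi=v^\top Kv$.

Also $(C^\top C+\Pi^{-1})(v-q)=\Pi^{-1}v$, and $C^\top C+\Pi^{-1}=D(B^\top B+D^{-2}\Pi^{-1})D$. So one ridge solve gives $q$, and hence $Kv=\Pi^{-1}q$.

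For a nonzero probe, (4) gives $\sum_j\pi_jz_j^2=\|q\|_\pi^2/v^\top Kv\le1$. By Cauchy–Schwarz, $|z^\top u|\le\sqrt{u^\top Ku}\le\|Cu\|$. $\square$

### 2.2 Verifying Proposals with a Sampling Strategy

A *proposal* for feature $i$ is a vector $\xi_i=\mathbf e_i+w_i$ with $w_i\ge0$. For a set $J$ of features with proposals, define

$$a_i=K^{1/2}\xi_i,\qquad M_J=\sum_{i\in J}\pi_i\,a_ia_i^\top .$$

For every vector $b$ supported on $J$,

$$v=\sum_{i\in J}b_i\xi_i\quad\text{satisfies}\quad v^\top Kv\le\|M_J\|\,\|b\|_\pi^2. \tag{5}$$

A small value of $\|M_J\|$ therefore verifies all combinations of the proposals at once.

**Sampled Test**: *Starting from a copy of $J$, repeat the following $\ell$ times. Draw independent standard Gaussians $\chi_i$, and compute the probe $z$ of*

$$v=\Big(\sum_{i\in J}\pi_i\,\xi_i\xi_i^\top K\Big)^{k/2-1}\sum_{i\in J}\chi_i\sqrt{\pi_i}\,\xi_i .$$

*Then discard from $J$ every $i$ with $|z^\top\xi_i|>\alpha$.*

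The test uses $\ell k/2$ ridge solves and $O(N^2)$ further operations per solve.

**Lemma 2** *Suppose that initially $\|M_J\|\le(1+G)(1+\kappa)$. With probability at least $1-2(N+1)2^{-k}$, the surviving set $J'$ satisfies $\|M_{J'}\|\le512\alpha^2$.*

**Proof**: Consider one repetition. Let $M$ and $M'$ be the matrices before and after it, so that $0\preceq M'\preceq M$. Let $\phi$ be a unit eigenvector of $M'$ with eigenvalue $\mu$. Jensen's inequality gives $\phi^\top M^{k-1}\phi\ge(\phi^\top M\phi)^{k-1}\ge\mu^{k-1}$. Hence

$$\operatorname{tr}M'^k\le\operatorname{tr}(M^{k-1}M')=\sum_{i\text{ survives}}\pi_i\sigma_i^2,\qquad\text{where }\sigma_i^2=a_i^\top M^{k-1}a_i .$$

The vector $\omega=K^{1/2}v$ has law $\mathcal N(0,M^{k-1})$, and $z^\top\xi_i=\omega^\top a_i/\|\omega\|$ when $\omega\ne0$.

Suppose $\sigma_i^2>64\alpha^2\operatorname{tr}M^{k-1}$. Each of the events $|\omega^\top a_i|\ge\sigma_i/4$ and $\|\omega\|^2\le4\operatorname{tr}M^{k-1}$ has probability at least $3/4$. When both hold, $i$ is discarded. Thus such an $i$ survives with probability at most $1/2$.

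Put $\tau=256\alpha^2$. We have $\sum_{i\in J}\pi_i\sigma_i^2=\operatorname{tr}M^k$, and $\tau\mu^{k-1}\le\tau^k+\mu^k$ for $\mu\ge0$. Therefore

$$\mathbb E\operatorname{tr}M'^k\le\tfrac12\operatorname{tr}M^k+\tfrac\tau4\operatorname{tr}M^{k-1}\le\tfrac34\operatorname{tr}M^k+\tfrac14(N+1)\tau^k .$$

By the choice of $\ell$, iterating gives $\mathbb E\operatorname{tr}M_{J'}^k\le2(N+1)\tau^k$. Markov's inequality at the level $(2\tau)^k$ finishes the proof. $\square$

### 2.3 Feature Recruiting with Shared Probes

A probe that discards a proposal also shows how to improve it.

**Proposal Update**: *For feature $i$ and probe $z$, let $\sigma=\operatorname{sign}(z^\top\xi_i)$. Multiply each $w_{ij}$ by $1-\eta\sigma z_j+\eta^2z_j^2$.*

This factor is at least $3/4$. Probes are bounded only on average over $\pi$, so we must keep the proposals from piling up on a few features. In the next operation, $J$ is the set of features still searching, and $\nu$ is the distribution defined in Algorithm 1.

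**Trimming**: *For each $j$, let $\rho_j=\max\{1,\ \sum_{i\in J}\nu_iw_{ij}/(\kappa\pi_j)\}$. Divide $w_{ij}$ by $\rho_j$ for all $i\in J$.*

The *gross mass* $g_i$ is $\|w_i\|_1$ plus the mass that trimming has removed from $w_i$ in the current epoch. A feature stops searching when it has used too much mass or too many updates. The algorithm also records a *score* $h_j$, which measures how strongly probes and trimming have acted on feature $j$.

---
**Input:** $d,\pi$. **Result:** a set $\mathcal A$, proposals $(\xi_i)_{i\in\mathcal A}$, scores $h$.

1. Set $\mathcal A\leftarrow\emptyset$, $U\leftarrow I$, $h\leftarrow0$.
2. Run $E$ *epochs*, stopping early if $U=\emptyset$. Each epoch has three steps.
   - (a) Set $J\leftarrow U$. For $i\in U$, set $\nu_i\leftarrow\pi_i/\pi(U)$, $w_i\leftarrow\pi$, $n_i\leftarrow0$, $Z_i\leftarrow0$.
   - (b) Run the Sampled Test on $J$. If it discards $\nu$-weight at most $1/4$, go to (c). Otherwise perform the following *round* and repeat (b).
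     - Let $z$ be the probe that discarded the most $\nu$-weight.
     - For each $i$ discarded by $z$, add $\sum_jw_{ij}z_j^2$ to $Z_i$, add $1$ to $n_i$, and then apply the Proposal Update.
     - *Retire* (remove from $J$) every $i$ with $g_i+\eta\alpha n_i>G$.
     - Apply Trimming, and add $64(\eta^2z_j^2+\rho_j-1)/G$ to every $h_j$.
   - (c) Add the survivors of the last test to $\mathcal A$, with their current proposals. *Reject* the retired features with $\eta^2Z_i\le G/8$. Remove the survivors and the rejected features from $U$.
3. Add $1$ to $h_j$ whenever $j\in U$ or $\pi_j<\pi_{\min}$.

**Algorithm 1:** Feature Recruiting

---

### 2.4 Multi-level Selection

Thunder keeps its remaining features on two levels. In Relay, the scale $d_j$ places each feature on one of many levels, and no feature is removed for good. We keep $d_0=1$ and $\pi_0=1/2$ throughout.

**Feature Rescaling**: *For $j\ge1$, multiply $d_j$ by $2$ if $j\in\mathcal A$, and by $1/4$ otherwise.*

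**Feature Reweighting**: *For $j\ge1$, multiply $\pi_j$ by $1+\min\{h_j,1\}$. Then divide these weights by a common number so that they sum to $1/2$.*

Let $T$ be the least even integer exceeding $30s\ln N+2\log_2(1+\|B\|_F)$. Any upper bound on $\|B\|_F$ may be used here. An index $t$ marks the objects of phase $t$.

---
**Input:** $B,s$. **Result:** $u$, or failure.

1. Set $d^1\leftarrow\mathbf 1$, $\pi^1_0\leftarrow1/2$, and $\pi^1_j\leftarrow1/(2N)$ for $j\ge1$.
2. For $t=1,\dots,T$, run Algorithm 1 on $(d^t,\pi^t)$. Obtain $(d^{t+1},\pi^{t+1})$ by Feature Rescaling and Feature Reweighting.
3. Choose $t_*\in(T/2,T]$ with $0\in\mathcal A_{t_*}$, and fail if there is none. Set $b^{t_*}\leftarrow\mathbf e_0$.
4. For $t=t_*,\dots,1$:
   - set $v^t\leftarrow\sum_{i\in\mathcal A_t}b^t_i\xi^t_i$ and $u^t\leftarrow v^t-q_t(v^t)$;
   - set $f^t_0\leftarrow0$, and $f^t_j\leftarrow(b^t_j-u^t_j)_+$ for $j\ge1$;
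   - if $t>1$, set $b^{t-1}\leftarrow D_{t-1}^{-1}D_tf^t$.
5. Set $\tilde u\leftarrow\sum_{t\le t_*}D_tu^t$. Return $\tilde u_+/\tilde u_0$ if $\tilde u_0>0$, and fail otherwise.

**Algorithm 2:** Relay Algorithm

---

## 3 Convergence Analysis

### 3.1 Complexity Analysis for Feature Recruiting

The next lemma shows that recruiting is cheap and that the recruited features can be repaired together. It also shows that the large entries of a sparse near-solution are recruited unless its support has a high score.

**Lemma 3** *Algorithm 1 has the following properties.*

*(a) It runs at most $E(m+1)$ tests.*

*(b) Its scores satisfy $\sum_j\pi_jh_j\le\theta$.*

*(c) With probability at least $1-2(N+1)2^{-k}E(m+1)$, we have $\|M_{\mathcal A}\|\le2^{-10}$.*

*(d) Let $\bar u\ge0$ be nonzero with support $S$. Suppose $|S|\le s$, $\|C\bar u\|\le\gamma\|\bar u\|_\infty$ and $\sum_{j\in S}h_j<1$. Then every $i$ with $\bar u_i\ge\|\bar u\|_\infty/8$ belongs to $\mathcal A$.*

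*Parts (a), (b) and (d) hold for every outcome of the random choices.*

**Proof**: Initialization, retirement and trimming ensure that before every test

$$\|w_i\|_1\le g_i\le G\quad(i\in J),\qquad \sum_{i\in J}\nu_iw_{ij}\le\kappa\pi_j\quad(j\in I). \tag{6}$$

*(a)* Within an epoch, a feature is updated at most $G/(\eta\alpha)+1\le2G/(\eta\alpha)$ times. Each round updates features of $\nu$-weight at least $1/(4\ell)$. So an epoch has at most $m$ rounds and $m+1$ tests. We also note that

$$\eta^2m=G/(32\kappa). \tag{7}$$

*(b)* Fix an epoch. By Lemma 1 and (7), the terms $64\eta^2z_j^2/G$ add at most $2/\kappa$ to $\sum_j\pi_jh_j$.

One trimming step removes $\nu$-weighted mass $\kappa\sum_j\pi_j(\rho_j-1)$. A feature is trimmed only while $g_i\le G$, so it loses mass at most $G$ during the epoch. The terms $64(\rho_j-1)/G$ therefore add at most $64/\kappa$. All epochs together add at most $66E/\kappa\le\theta/3$.

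By (6) and Lemma 1, a round increases $\sum_i\nu_iZ_i$ by at most $\kappa$. Hence $\sum_i\nu_i\eta^2Z_i\le G/32$, and the features with $\eta^2Z_i>G/8$ have $\nu$-weight at most $1/4$. The last test also discards $\nu$-weight at most $1/4$. Only these two kinds of feature stay in $U$, so each epoch at least halves $\pi(U)$.

At the end, $\pi(U)\le2^{-E}\le\theta/3$. The features with $\pi_j<\pi_{\min}$ have total weight at most $\theta/3$. Adding the three contributions proves (b).

*(c)* For any probe $z$, Cauchy–Schwarz gives

$$(z^\top\xi_i)^2\le(1+\|w_i\|_1)\Big(z_i^2+\sum_jw_{ij}z_j^2\Big).$$

Since $\pi_i\le\nu_i$, Lemma 1 and (6) give $\sum_{i\in J}\pi_i(z^\top\xi_i)^2\le(1+G)(1+\kappa)$. The supremum of the left side over all probes equals $\|M_J\|$. So Lemma 2 applies to every test, conditionally on the past.

By a union bound, its conclusion holds for all tests with the stated probability. The set $\mathcal A$ is a disjoint union of at most $E$ surviving sets. Hence $\|M_{\mathcal A}\|\le512E\alpha^2=2^{-10}$.

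*(d)* Normalize so that $\bar u_i=1$. Then $\|\bar u\|_\infty\le8$ and $\|C\bar u\|\le\alpha/2$. Since $h_j<1$ on $S$, step 3 shows that $\pi_j\ge\pi_{\min}$ on $S$ and that $i$ is not in the final $U$. It remains to show that $i$ is never rejected.

Fix an epoch that starts with $i\in U$, and define

$$\Psi=\sum_{j\in S\setminus\{i\}}\bar u_j\ln\frac{w_{ij}}{\pi_j}.$$

Initially $g_i-\Psi=1$. Consider an update of $i$. We have $\sigma z^\top w_i=|z^\top\xi_i|-\sigma z_i>\alpha-\sigma z_i$. So $g_i$ increases by at most

$$\eta\sigma z_i-\eta\alpha+\eta^2\sum_jw_{ij}z_j^2 .$$

Next, $\ln(1+a+a^2)\ge a-a^2$ for every real $a$. For $a\ge-1/2$ this follows from $\ln(1+a)\ge a-a^2$. For $a<-1/2$ the left side is at least $\ln(3/4)$ and the right side is below $-3/4$. Lemma 1 gives $|z^\top\bar u|\le\alpha/2$. Hence $\Psi$ increases by at least

$$-\eta\sigma(z^\top\bar u-z_i)-8\eta^2\sum_{j\in S}z_j^2\ \ge\ \eta\sigma z_i-\frac{\eta\alpha}2-8\eta^2\sum_{j\in S}z_j^2 .$$

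A trimming step leaves $g_i$ unchanged and lowers $\Psi$ by at most $8\sum_{j\in S}(\rho_j-1)$. We add up these changes. The terms $\eta\sigma z_i$ cancel, and at every moment

$$g_i-\Psi\le1-\frac{\eta\alpha n_i}2+\eta^2Z_i+\frac G8\sum_{j\in S}h_j, \tag{8}$$

where $h$ is the final score vector.

The inequality $\ln a\le a$ gives $\bar u_j\ln(w_{ij}/\pi_j)\le w_{ij}/2+\bar u_j\ln(2\bar u_j/\pi_j)$. Therefore

$$\Psi\le\frac{g_i}2+8s\ln\frac{16}{\pi_{\min}}\le\frac{g_i}2+\frac G4-1 .$$

Combining this with (8), whenever $\eta^2Z_i\le G/8$ we have

$$\frac{g_i+\eta\alpha n_i}2\le\frac G4+\frac G8+\frac G8=\frac G2 .$$

So $i$ cannot retire while $\eta^2Z_i\le G/8$, and it is not rejected. $\square$

### 3.2 Complexity of the Relay Algorithm

High scores on the support of $u^*$ raise its weight, and weights are bounded. This forces feature $0$ to be recruited in a late phase.

**Lemma 4** *Under (3), step 3 of Algorithm 2 does not fail.*

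**Proof**: Let $S$ be the support of $u^*$. Call phase $t$ *bad* if $\sum_{j\in S}h_j^t\ge1$, and *good* otherwise. Let $T_b$ be the number of bad phases.

Lemma 3(b) gives $h^t_0\le2\theta<1/2$. So in a bad phase,

$$\prod_{j\in S\setminus\{0\}}\big(1+\min\{h_j^t,1\}\big)\ge3/2 .$$

The common divisor in Feature Reweighting lies in $[1,1+2\theta]$. Each $\pi_j$ with $j\ge1$ starts at $1/(2N)$ and never exceeds $1/2$. Hence $(3/2)^{T_b}\le N^s(1+2\theta)^{sT}\le N^se^{T/30}$, which gives

$$T_b\le\tfrac52s\ln N+\tfrac T{12}<\tfrac T6 .$$

Let $\bar u^t=D_t^{-1}u^*$ and $\mu_t=\|\bar u^t\|_\infty$. Then $\mu_1=1$ and $\mu_t\ge\bar u^t_0=1$. In particular $\|C_t\bar u^t\|=\|Bu^*\|\le\gamma\mu_t$. In every phase, $\mu_{t+1}\le4\mu_t$.

In a good phase, Lemma 3(d) applies to $\bar u^t$. An entry with index $j\ge1$ is then either halved, or is below $\mu_t/8$ and multiplied by $4$. So $\mu_{t+1}\le\max\{1,\mu_t/2\}\le\mu_t$. If moreover $0\notin\mathcal A_t$, then $\mu_t>8$, and hence $\mu_{t+1}\le\mu_t/2$.

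If $0\notin\mathcal A_t$ for all $t>T/2$, we would get

$$0\le\log_2\mu_{T+1}\le2T_b-(T/2-T_b)<0,$$

which is impossible. $\square$

The next lemma shows that the negative entries shrink geometrically as they are relayed.

**Lemma 5** *Suppose step 3 succeeds and $\|M_{\mathcal A_t}\|\le2^{-10}$ in every phase. Then Algorithm 2 returns $u\ge0$ with $u_0=1$ and $\|Bu\|\le1$.*

**Proof**: Write $q^t=q_t(v^t)$, $\epsilon_t=((v^t)^\top K_tv^t)^{1/2}$ and $\varphi_t=\|f^t\|_{\pi^t}$. Split $b^t=b^t_{\rm in}+b^t_{\rm out}$ into its parts on and off $\mathcal A_t$. Since $b^t\ge0$ and $\xi^t_i\ge\mathbf e_i$, we have $v^t\ge b^t_{\rm in}$. Thus $0\le f^t\le b^t_{\rm out}+|q^t|$. By (4) and (5),

$$\epsilon_t\le\tfrac1{32}\|b^t_{\rm in}\|_{\pi^t},\qquad \varphi_t\le\|b^t_{\rm out}\|_{\pi^t}+\epsilon_t .$$

At $t=t_*$, both quantities are at most $\sqrt2/32<2^{-4}$.

For $t<t_*$, the vector $b^t$ equals $2f^{t+1}$ on $\mathcal A_t$ and $f^{t+1}/4$ elsewhere. Also $\pi^{t+1}\le2\pi^t$, so $\|f^{t+1}\|_{\pi^t}\le\sqrt2\,\varphi_{t+1}$. Hence both $\epsilon_t$ and $\varphi_t$ are at most $(\frac14+\frac1{16})\sqrt2\,\varphi_{t+1}\le\varphi_{t+1}/2$. It follows that

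$$\sum_{t\le t_*}\epsilon_t\le\tfrac18,\qquad \varphi_1\le2^{-3-t_*}.$$

By (4), $\|B\tilde u\|\le\sum_t\|C_tu^t\|\le1/8$, and $\tilde u_0\ge1-\sum_t|q_0^t|\ge7/8$.

For $j\ge1$ we have $u^t_j\ge b^t_j-f^t_j$. Since $D_tf^t=D_{t-1}b^{t-1}$, the sum defining $\tilde u_j$ telescopes to $\tilde u_j\ge-f^1_j$. Therefore

$$\|B(\tilde u_+-\tilde u)\|\le\|B\|_F\,\varphi_1\le\tfrac18,$$

by the choice of $T$. The returned vector satisfies $\|Bu\|\le(1/4)/(7/8)\le1$. $\square$

**Theorem 1** *Let $0<\delta<1/2$. For a suitable $k$, Algorithm 2 uses*

$$O\big(s^2\,T\log^{11}(NT/\delta)\big)$$

*ridge solves for $B$, where $T=O(s\log N+\log(1+\|B\|_F))$. It uses $O(N^2)$ further operations per solve. These bounds hold for every $B$. If (3) holds, then with probability at least $1-\delta$ it returns $u\ge0$ with $u_0=1$ and $\|Bu\|\le1$.*

**Proof**: We have $E=O(\log N)$, $G=O(s\log N)$, $\kappa=O(s\log N)$ and $\ell=O(k\log N)$. Hence

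$$m=2048\,\ell^2G\kappa/\alpha^2=O(s^2k^2\log^5N).$$

Take the least even $k\ge2$ with $2(N+1)2^{-k}TE(m+1)\le\delta$. Then $k=O(\log(NT/\delta))$. Correctness follows from Lemmas 3(c), 4 and 5.

The number of solves is at most $TE(m+1)\ell k/2+T$. Between two solves, the algorithm does $O(N^2)$ work on the array $(w_{ij})$ and on vectors. $\square$

### 3.3 Complexity for the LASSO

We assume that $X^\top X$, $X^\top\mathbf y$ and $\|\mathbf y\|$ are available. The notation $\tilde O$ hides a fixed power of $\log(pL/\delta)$.

**Theorem 2** *Let $X$, $\mathbf y$ and $\lambda>0$ be arbitrary. Let $1\le s\le p$, $\varepsilon>0$ and $0<\delta<1/2$, and let $L$ be as in (2). There is a randomized algorithm that uses $\tilde O(s^2(s+L)L)$ ridge solves for $X$ and $O(p^2)$ further exact arithmetic operations per solve. With probability at least $1-\delta$, it returns $\beta$ with*

$$P(\beta)\le\min_{\|\beta'\|_0\le s}P(\beta')+\varepsilon .$$

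*In particular, $\beta$ is $\varepsilon$-optimal for (1) whenever (1) has an $s$-sparse minimizer.*

**Proof**: Assume $\mathbf y\ne0$, since otherwise $\beta=0$ is optimal. Put

$$R=\frac{\|\mathbf y\|^2}{2\lambda},\qquad A=R\,[X,-X],\qquad c=R\lambda\mathbf 1,\qquad F(v)=\tfrac12\|Av-\mathbf y\|^2+c^\top v .$$

For $v=(v^+,v^-)\ge0$, the vector $\beta=R(v^+-v^-)$ satisfies $P(\beta)\le F(v)$. A best $s$-sparse vector $\beta^\circ$ has $P(\beta^\circ)\le P(0)$, so $\|\beta^\circ\|_1\le R$. It therefore corresponds to an $s$-sparse $v^\circ\in[0,1]^{2p}$ with $F(v^\circ)=P(\beta^\circ)$.

*One step.* Let $v\ge0$ satisfy $F(v)\le F(0)$, let $\Delta>\varepsilon$, and write $\nabla=\nabla F(v)$. We use Theorem 1 with sparsity $s+2$ and the corresponding $\gamma$. For $u=(u_0,u_1,u')\in\mathbb R^{2+2p}$, define

$$\zeta(u)=(u_1-u_0)v+u',\qquad Bu=\Big(\frac{\gamma}{\sqrt\Delta}\,A\zeta(u),\ \ \frac4\Delta\,\nabla^\top\zeta(u)+2u_0\Big).$$

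Suppose $F(v)-F(v^\circ)\ge\Delta/2$. By convexity, $\nabla^\top(v^\circ-v)\le-\Delta/2$. Choose $a\in(0,1]$ so that $\zeta^*=a(v^\circ-v)$ satisfies $\nabla^\top\zeta^*=-\Delta/2$. Convexity also gives $F(v+\zeta^*)\le F(v)$, which means $\|A\zeta^*\|^2\le\Delta$. So $u^*=(1,1-a,av^\circ)$ satisfies (3).

A successful run of Algorithm 2 then yields $\zeta=\zeta(u)$ with

$$v+\zeta\ge0,\qquad \nabla^\top\zeta\le-\Delta/4,\qquad \|A\zeta\|^2\le\Delta/\gamma^2 .$$

The point $v+(\gamma^2/4)\zeta$ is nonnegative, and it lowers $F$ by at least $\gamma^2\Delta/16-\gamma^2\Delta/32=\gamma^2\Delta/32$. In all cases, we move to this point only if Algorithm 2 returns a vector and $F$ decreases.

*All steps.* Start with $v=0$ and $\Delta=F(0)$. While $\Delta>\varepsilon$, perform $\lceil16/\gamma^2\rceil$ steps and then halve $\Delta$. If every run satisfying (3) succeeds, the invariant $F(v)-F(v^\circ)\le\Delta$ is preserved. There are $O(L\log(2s))$ steps, and we divide $\delta$ evenly among them.

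*Cost.* From $F(v)\le F(0)$ we get $\|Av-\mathbf y\|\le\|\mathbf y\|$ and $c^\top v\le\|\mathbf y\|^2/2$. Hence

$$\|Av\|\le2\|\mathbf y\|,\qquad \|\nabla\|\le\|A\|_F\|\mathbf y\|+\|c\|,\qquad |\nabla^\top v|\le\tfrac52\|\mathbf y\|^2 .$$

So $\log(1+\|B\|_F)=O(L)$, and each step uses $\tilde O(s^2(s+L))$ ridge solves for $B$. Appendix A reduces each of them to $O(1)$ ridge solves for $X$. $\square$

**Remark 1** *The bound involves no lower bound on any eigenvalue of the design, no margin between active and inactive features, and no uniqueness assumption. Outside the ridge solves, $X^\top X$ is used only through its trace and $O(1)$ products per step, so it need not be formed.*

The two corollaries below are proved in Appendix B. Both use the computational model of Theorem 2, including the $O(p^2)$ further operations per solve.

**Corollary 1** *Suppose $\lambda$ and the entries of $X$ and $\mathbf y$ are integers of magnitude at most $2^{\mathsf b}$, where $\mathsf b\ge1$, and suppose (1) has an $s$-sparse minimizer. With probability at least $1-\delta$, the set $\bar{\mathcal A}$ is found exactly with $\tilde O(s^4(\mathsf b+\log n)^2)$ ridge solves.*

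**Corollary 2** *Suppose the linear program $\min\{c^\top v:Xv=\mathbf y,\ v\ge0\}$ has an $s$-sparse optimal solution $v^\circ$, with the variables scaled so that $v^\circ\in[0,1]^p$. Let $L=\log_2(2p+(\|X\|_F+\|\mathbf y\|+\|c\|_1)/\varepsilon)$. With probability at least $1-\delta$, a total of $\tilde O(s^2(s+L)L)$ ridge solves produces $v\ge0$ with*

$$\|Xv-\mathbf y\|\le\varepsilon,\qquad c^\top v\le c^\top v^\circ+2\varepsilon .$$

## 4 A Hard Instance for Recruiting by Correlation

The solvers in [1, 3, 4] examine a remaining feature through its norm and its inner products with dual points. These points lie in the span of $\mathbf y$ and the features recruited so far. A simple symmetry argument shows that this information cannot give a bound on $H$ in terms of $|\bar{\mathcal A}|$.

**Proposition 1** *Let $p\ge4$. Consider a possibly randomized solver that sees only $\|\mathbf y\|$, $X^\top\mathbf y$, the norms $\|x_j\|$, and the vectors $X^\top x_j$ for recruited $j$. There is an instance with $|\bar{\mathcal A}|=2$ on which it needs at least $(p+1)/3$ recruits in expectation to reach a member of $\bar{\mathcal A}$.*

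**Proof**: Choose a pair $\{a,b\}$ uniformly at random. Let $Q$ have unit diagonal and off-diagonal entries $1/2$, except that $Q_{ab}=Q_{ba}=-1/p$.

The matrix $Q$ has eigenvalue $1+1/p$ on $\mathbf e_a-\mathbf e_b$, and eigenvalue $1/2$ on zero-sum vectors supported off the pair. The remaining invariant plane is spanned by the indicators of the pair and of its complement. On these two vectors the quadratic form has positive diagonal and determinant $(p-2)/p$. So $Q\succ0$.

Let $X=Q^{1/2}$, $\mathbf y=2X^{-1}\mathbf 1$ and $\lambda=1$. At $\beta=\frac p{p-1}(\mathbf e_a+\mathbf e_b)$, the residual correlations equal $1$ on the pair and $\frac{p-2}{p-1}$ elsewhere. Hence $\beta$ is optimal and $\bar{\mathcal A}=\{a,b\}$.

Until it recruits $a$ or $b$, the solver sees numbers that do not depend on the pair. In any fixed order, the first member of a random pair has expected position $(p+1)/3$. Some fixed pair attains at least this value. $\square$

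## 5 Discussion

*Unknown sparsity.* The value of $s$ need not be known, because the usual duality gap gives a safe stopping rule. Suppose the output $\beta$ is $\varepsilon$-optimal, and let $r=\mathbf y-X\beta$. Then $\|r\|\le\|\mathbf y\|$ and $\|r-r^*\|\le\sqrt{2\varepsilon}$. The feasible dual point $r\min\{1,\lambda/\|X^\top r\|_\infty\}$ therefore lies within

$$\varrho=\sqrt{2\varepsilon}\,\big(1+\|X\|\|\mathbf y\|/\lambda\big)$$

of $r^*$. Its duality gap is at most $\varepsilon+2\|\mathbf y\|\varrho$. One can thus double $s$ until this gap is observed.

*Limitations.*

- The analysis assumes exact arithmetic and exact ridge solves. We do not bound the effect of rounding.
- The count in (2) is below the $\sqrt p\,L$ of interior point methods only when $s^2(s+L)$ is smaller than $\sqrt p$ by a polylogarithmic factor.
- The proposals take $O(p^2)$ memory. For unstructured dense designs with $n\approx p$, a single ridge solve currently costs about matrix multiplication time, so we claim no better running time there.
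- The vector returned in Theorem 2 need not be sparse.
- The constants are large, and we report no experiments.

## 6 Conclusions

For every design, a LASSO problem with an $s$-sparse solution reduces, in exact arithmetic and with high probability, to $\tilde O(s^2(s+L)L)$ ridge solves and $O(p^2)$ further operations per solve. Measured in linear systems, the cost of high accuracy is therefore governed by the number of active features, which is the behavior that Thunder aims for. It remains open whether the dependence on $s$ can be made nearly linear, and whether the work per solve can be made nearly linear in $p$.

## Appendix-A. Reduction to Ridge Solves for $X$

*From $B$ to $A$.* Let $B$ be as in the proof of Theorem 2, and let $\Gamma$ be positive diagonal. The matrix $B^\top B+\Gamma$ differs from

$$\mathrm{diag}\big(0,\ 0,\ (\gamma^2/\Delta)A^\top A\big)+\Gamma$$

by a matrix of rank at most five. The difference consists of two bordering rows, two bordering columns, and the outer product of the last row of $B$ with itself. Its factors are known from $v$, $A^\top Av$ and $\nabla$. Both matrices are positive definite, so the Woodbury identity applies. It reduces a ridge solve for $B$ to $O(1)$ ridge solves for $A$ and $O(p)$ operations.

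*From $A$ to $X$.* A scalar factor can be absorbed into $\Gamma$, so it suffices to treat $[X,-X]$. With $Q=X^\top X$, the system to be solved is

$$Q(a-b)+\Gamma_+a=v_+,\qquad -Q(a-b)+\Gamma_-b=v_- .$$

Let $\Gamma=(\Gamma_+^{-1}+\Gamma_-^{-1})^{-1}$ and $v=\Gamma(\Gamma_+^{-1}v_+-\Gamma_-^{-1}v_-)$. Then $(Q+\Gamma)(a-b)=v$, which is one ridge solve for $X$. This also gives $Q(a-b)=v-\Gamma(a-b)$, and the two equations then determine $a$ and $b$.

## Appendix-B. Proofs of the Corollaries

**Proof of Corollary 1**: Take a minimizer $\beta^*$ whose support $S$ is as small as possible, so that $|S|\le s$. The columns of $X_S$ are linearly independent. Otherwise $P$ would be locally linear, and hence locally constant, along a null vector of $X_S$. We could then move along that vector until an entry vanished.

The optimality conditions give

$$\beta^*_S=(X_S^\top X_S)^{-1}\big(X_S^\top\mathbf y-\lambda\operatorname{sign}\beta_S^*\big).$$

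So every $x_j^\top r^*$ is an integer multiple of $1/\det(X_S^\top X_S)$, where the determinant is $1$ if $S$ is empty. By Hadamard's inequality this determinant is at most $W=(n4^{\mathsf b})^s$. Hence $|x_j^\top r^*|$ either equals $\lambda$ or is at most $\lambda-1/W$.

Apply Theorem 2 with $\varepsilon=1/(9W^3)$, so that $L=O(s(\mathsf b+\log n)+\log p)$. The residual $r$ of the output satisfies $\frac12\|r-r^*\|^2\le P(\beta)-P(\beta^*)\le\varepsilon$. Since $\|x_j\|^2\le W$,

$$|x_j^\top(r-r^*)|\le\sqrt{2\varepsilon W}<\frac1{2W}.$$

Therefore $\bar{\mathcal A}=\{j:|x_j^\top r|>\lambda-1/(2W)\}$. $\square$

**Proof of Corollary 2**: Let $\Theta=\|c\|_1$, so that $|c^\top v^\circ|\le\Theta$. For $\tau\in[-\Theta,\Theta]$ and $u=(u_0,u_1,v)$, define

$$Bu=\varepsilon^{-1}\big(Xv-u_0\mathbf y,\ \ c^\top v+2\Theta u_1-\tau u_0\big).$$

If $\tau\ge c^\top v^\circ$, then $B(1,u_1,v^\circ)=0$ for some $u_1\in[0,1]$. So (3) holds with sparsity $s+2$.

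Call $\tau$ *accepted* if Algorithm 2 returns $u$ with $\|Bu\|\le1$, which can be checked directly. An accepted $\tau$ comes with $v\ge0$ satisfying $\|Xv-\mathbf y\|\le\varepsilon$ and $c^\top v\le\tau+\varepsilon$.

First try $\tau=\Theta$. Then bisect $[-\Theta,\Theta]$, moving the upper end when the midpoint is accepted and the lower end otherwise. After $O(L)$ runs the interval has length at most $\varepsilon$. We divide $\delta$ evenly among these runs. With probability at least $1-\delta$, every tried $\tau\ge c^\top v^\circ$ is accepted. The upper end is then always accepted, and the lower end never exceeds $c^\top v^\circ$. So the vector found at the final upper end has the stated properties.

Finally, $\log(1+\|B\|_F)=O(L)$. As in Appendix A, a ridge solve for $B$ costs $O(1)$ ridge solves for $X$, and Theorem 1 gives the count. $\square$
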